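\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,listings}

\newcommand{\OPT}{\operatorname{\text{\normalfont\scshape opt}}}
\newcommand{\Vol}{\operatorname{\text{\normalfont\scshape vol}}}
\newcommand{\costs}{\operatorname{\text{\normalfont\scshape costs}}}
\newcommand{\Aon}{\mathsf{A}_{\mathrm{on}}}
\newcommand{\Aoff}{\mathsf{A}_{\mathrm{off}}}
\newcommand{\con}{c_{\mathrm{on}}}
\newcommand{\coff}{c_{\mathrm{off}}}
\newcommand{\ALGc}{\mathsf{ALG}_{\mathrm{cost}}}
\newcommand{\ALGv}{\mathsf{ALG}_{\mathrm{vol}}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\title{Robust Online Algorithms for Space Related\\
       Dynamic Problems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

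\begin{document}
\maketitle

\begin{abstract}
When items can both arrive and depart, an online packing algorithm has to
migrate items to remain competitive. Berndt, Dreismann, Grage, Jansen and Knof
gave a framework for minimization problems in which the optimum is at least the
total item size and removing items preserves feasibility and never raises the
optimum. It combines an offline asymptotic $(\gamma+\epsilon)$-approximation
with an online algorithm that extends any solution at cost $\beta$ per unit of
size, plus a constant. For constant $\gamma$, the result is asymptotically
$(\gamma+O(\beta\epsilon))$-competitive with amortized migration factor
$O(1/\epsilon)$. We prove these guarantees in a few lines by changing the
moment of repacking: we repack when the saving pays for the migration. The
proof follows a single counter. It uses no phases and never compares the optima
of two instances. It gives ratio $\gamma+\epsilon+\beta\epsilon$ and migration
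factor $1/\epsilon$, with the same worst-case time per update. We also include
a condensed proof for the original repacking rule.
\end{abstract}

\section{Introduction}

A packing that is maintained over time deteriorates for two reasons. New items
are placed without knowledge of the future, and departing items leave gaps.
Both defects can be repaired by moving items, but moving has a price. The
\emph{amortized migration factor} measures this price as the total size of the
moved items per unit of size that has arrived or departed. An algorithm is
\emph{robust} if its competitive ratio can be brought within $\epsilon$ of a
target $\gamma$ with a migration factor that depends only on $\epsilon$.

Berndt, Dreismann, Grage, Jansen and Knof~\cite[Theorem~7]{BDGJK} showed that
robust algorithms can be assembled from two black boxes. An online algorithm
places the arriving items, and from time to time an offline algorithm repacks
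everything. They repack once the volume of the updates exceeds an
$\epsilon$-fraction of the volume present at the previous repacking. We call
this the \emph{volume rule}. It makes the migration easy to bound, but it does
not look at the quality of the packing. The main work in their proof is
therefore to show that the optimum cannot have dropped much since the previous
repacking.

In this paper, we show that this work disappears under a different rule. We
repack when the saving exceeds a fixed multiple of the volume to be moved. Both
outcomes of this test are useful. If the saving is small, the current packing
is good. If it is large, it pays for the migration. We call this the
\emph{cost rule}.

\subsection{Related Works}

Bounded migration goes back to the work of Sanders, Sivadasan and
Skutella~\cite{SSS} on makespan scheduling. The following results are closest
to ours.
\begin{itemize}
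\item For dynamic Bin Packing, Feldkord \emph{et al.}~\cite{FFG} (see
  also~\cite[Theorem~1.5]{GGKW}) obtained ratio $1+\epsilon$ with amortized
  migration factor $O(1/\epsilon)$ and proved a matching lower bound.
\item The framework of Berndt \emph{et al.}~\cite{BDGJK} generalizes that
  algorithm and is applied there to geometric packing and vector packing. It
  also appears in~\cite{WAOA,Grage}; our numbering and comparisons refer
  to~\cite{BDGJK}. Berndt, Grage, Jansen, Johannsen and Kosche~\cite{BGJJK}
  gave a counterpart for maximization problems. They likewise repack after a
  certain amount of updates and compare the optima at two points in time.
\item The ideas behind the cost rule are known from other online problems. For
  Facility Location, Guo, Kulkarni, Li and Xian~\cite[Definition~6]{GKLX} allow
  a local search step only if it saves enough per reconnected client, and bound
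  the recourse through these savings. We use the same principle, with a
  complete repacking as the only step. For online graph problems, Liu and
  Toole-Charignon~\cite{LT} track a reference solution and switch to it when
  their own solution falls too far behind. Our accounting is the standard
  potential method~\cite{Tarjan}.
\end{itemize}
We are not aware of an earlier use of the cost rule in the framework
of~\cite{BDGJK}.

\subsection{Our Results}

We work under the hypotheses of~\cite{BDGJK}, which are recalled in
Section~\ref{sec:framework}. In brief, the optimum is at least the volume, items
can be removed from solutions, and we are given an offline
$(\gamma+\epsilon)$-approximation and a flexible online algorithm with ratio
$\beta$. Theorem~\ref{thm:main} shows that the cost rule achieves every
guarantee of~\cite[Theorem~7]{BDGJK}. The explicit bounds compare as follows,
where $\con$ and $\coff$ are the additive constants of the two algorithms.

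\begin{center}
\begin{tabular}{lll}
\hline
 & Proof in~\cite{BDGJK} & Theorem~\ref{thm:main}\\
\hline
competitive ratio & $\gamma+\epsilon+2(\gamma+\epsilon+1)\beta\epsilon$
                  & $\gamma+\epsilon+\beta\epsilon$\\
additive constant & $\coff+(\gamma+\epsilon+1)\con$ & $\coff+\con$\\
migration factor  & $1+1/\epsilon$ & $1/\epsilon$\\
time per update   & $T_{\mathrm{off}}+T_{\mathrm{on}}$
                  & $T_{\mathrm{off}}+T_{\mathrm{on}}$\\
range of $\epsilon$ & $0<\epsilon\le 1/2$ & $\epsilon>0$\\
monotonicity of the optimum & used & not used\\
\hline
\end{tabular}
\end{center}

The proof in~\cite{BDGJK} divides time into phases. It bounds the old optimum
by the current one, using an auxiliary online instance that undoes the
departures (Claim~8 there). It then bounds the old volume by the current
optimum and carries both errors through the offline guarantee. Our proof
contains none of these steps.

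The cost rule needs to know $\beta$, and it calls the offline algorithm after
every update. This meets the time bound of~\cite[Theorem~7]{BDGJK}, but the
total time can be larger than under the volume rule. To cover that theorem also
for its original algorithm, Section~\ref{sec:volume} analyzes the volume rule.
That section streamlines the argument of~\cite{BDGJK} and is not needed for
Theorem~\ref{thm:main}.

\section{Repacking by Cost: A Framework}
\label{sec:framework}

\subsection{Preliminaries}

\begin{definition}
In a \emph{minimization problem} $\Pi$, each item $i$ has a \emph{size}
$v_i\ge0$, and an \emph{instance} is a finite set $I$ of items. Its
\emph{volume} is $\Vol(I)=\sum_{i\in I}v_i$. Each instance has a non-empty set
of feasible \emph{solutions}. A solution $S$ gives each item a position $S(i)$
and has cost $\costs(S)\ge0$. The minimum cost for $I$ is $\OPT(I)$.
\end{definition}

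Berndt \emph{et al.} make the following assumption. Its second part is only
used in Section~\ref{sec:volume}.

\begin{assumption}\label{ass}
For all instances $I'\subseteq I$,
\begin{enumerate}
\item[(a)] every solution of $I$ restricts to a solution of $I'$, and
\item[(b)] $\OPT(I')\le\OPT(I)$.
\end{enumerate}
\end{assumption}

A \emph{$(\gamma+\epsilon)$-approximation} $\Aoff$ returns, for each instance
$I$, a solution and its cost $\Aoff(I)$, where
\begin{equation}\label{eq:off}\tag{off}
  \Aoff(I)\le(\gamma+\epsilon)\OPT(I)+\coff
\end{equation}
for a constant $\coff\ge0$.

An \emph{online instance} is a sequence $\emptyset=I_0,I_1,I_2,\ldots$ in which
one item arrives or departs at each time. An object that returns after its
departure counts as a new item. An algorithm is \emph{$\rho$-competitive} if
its cost at every time $t$ is at most $\rho\OPT(I_t)+c$, for a constant $c$
that is independent of the online instance.

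As in~\cite{BDGJK}, a departed item keeps its position until the next
repacking, and the algorithm pays for the whole stored solution $S_t$, departed
items included. By Assumption~\ref{ass}(a), $S_t$ restricts to a solution of
$I_t$. If removing items never raises the cost, as for bins and strips, our
bounds hold for this restriction as well.

\paragraph*{Migration}
An item of $I_{s-1}\cap I_s$ \emph{migrates} at time $s$ if its positions in
$S_{s-1}$ and $S_s$ differ. Let $\mu_t$ be the volume that migrates at time
$s$, summed over all $s\le t$. Let $A_t$ and $D_t$ be the sets of items that
have arrived and departed by time $t$. An algorithm has \emph{amortized
migration factor} $f$ if it always satisfies
\[
  \mu_t\le f\cdot[\Vol(A_t)+\Vol(D_t)].
\]

\subsection{The General Framework}

Two notions from~\cite[Definitions~2--5]{BDGJK} tie cost to volume, one from
below and one from above.

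\begin{definition}
The problem $\Pi$ is \emph{space related} if $\Vol(I)\le\OPT(I)$ for every
instance $I$.
\end{definition}

This is a standing hypothesis in~\cite{BDGJK}. It is not repeated in the
statement of Theorem~7 there, but the proof uses it.\footnote{It cannot be
omitted. Suppose that each item has size $1$, one position of cost $0$, and one
of cost $1$, and that the online algorithm always takes the latter. Then the
optimum is $0$, while the cost under the volume rule is unbounded.}

\begin{definition}
An online algorithm $\Aon$ is \emph{flexible with ratio $\beta$} if the
following holds for a constant $\con\ge0$. Started on any solution $S$ of any
instance $I$, it receives new items one at a time and never moves a placed
item. After receiving the set $J$, it holds a solution of $I\cup J$ of cost at
most
\begin{equation}\label{eq:on}\tag{on}
  \costs(S)+\beta\Vol(J)+\con .
\end{equation}
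It can also be started from scratch. Then the same holds with $I=\emptyset$ and
with $0$ in place of $\costs(S)$.
\end{definition}

We take the ratios $\beta$ and $\gamma+\epsilon$ to be at least $1$. For space
related problems, this loses nothing. If $\beta<1$, then
$\OPT(I)\le\beta\Vol(I)+\con\le\beta\OPT(I)+\con$ bounds all optima by a
constant, and if $\gamma+\epsilon<1$, then~\eqref{eq:off} does. Raising the
ratio to $1$ then only affects additive constants.

\subsection*{Combining the Algorithms}

The algorithm $\ALGc$ is given in Listing~\ref{lst:cost}. Its stored solution
is the one currently held by $\Aon$. Its counter $B$ equals the
bound~\eqref{eq:on} for the current run of $\Aon$, without the constant $\con$.

\begin{lstlisting}[caption={The combination $\ALGc(\Aon,\Aoff)$},label=lst:cost,float=ht]
start $\Aon$ from scratch and let $B:=0$;
for each time $t$
  if an item $i$ arrives do
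    pass $i$ to $\Aon$ and let $B:=B+\beta v_i$;
  endif
  compute a solution $S$ of $I_t$ with $\Aoff$;
  if $B>\costs(S)+\beta\epsilon\Vol(I_t)$ do
    repack to $S$, restart $\Aon$ on $S$, and let $B:=\costs(S)$;
  endif
\end{lstlisting}

\begin{theorem}\label{thm:main}
Let $\Pi$ be a space related minimization problem that satisfies
Assumption~\ref{ass}(a), and let $\epsilon>0$. Let $\Aoff$ be a
$(\gamma+\epsilon)$-approximation and let $\Aon$ be flexible with ratio
$\beta\ge1$. Then $\ALGc$ is $(\gamma+\epsilon+\beta\epsilon)$-competitive,
hence $(\gamma+2\beta\epsilon)$-competitive, and has amortized migration factor
$1/\epsilon$.

Apart from updating counters, its running time at time $t$ is at most
$T_{\mathrm{off}}(t)+T_{\mathrm{on}}(t)$, the sum of the worst-case running
times of $\Aoff$ and $\Aon$ on at most $t$ items.
\end{theorem}

\begin{proof}
\emph{Migration factor:} The counter $B$ starts at $0$ and is never negative.
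It grows only at arrivals, by $\beta\Vol(A_t)$ in total until time $t$. A
repacking at time $s$ migrates volume at most $\Vol(I_s)$ and lowers $B$ by
more than $\beta\epsilon\Vol(I_s)$. Nothing else migrates items. Hence
$\beta\epsilon\,\mu_t\le\beta\Vol(A_t)$, that is,
$\mu_t\le\Vol(A_t)/\epsilon$.

\emph{Competitiveness:} Whether or not we repack, step $t$ ends with
$B\le\Aoff(I_t)+\beta\epsilon\Vol(I_t)$. By~\eqref{eq:on},
\eqref{eq:off} and $\Vol(I_t)\le\OPT(I_t)$,
\[
  \costs(S_t)\;\le\;B+\con\;\le\;
  (\gamma+\epsilon+\beta\epsilon)\OPT(I_t)+\coff+\con .
\]

\emph{Running time:} Step $t$ runs $\Aoff$ once and lets $\Aon$ place at most
one item. At most $t$ items have arrived so far.
\end{proof}

In particular, if $\beta$ is constant and $\Aoff$ is available for every
$\epsilon>0$, the combination is robust. For any $\delta>0$, the choice
$\epsilon=\delta/(2\beta)$ gives ratio $\gamma+\delta$ and migration factor
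$2\beta/\delta$.

\section{Repacking by Volume}
\label{sec:volume}

We now turn to the algorithm of~\cite[Listing~1]{BDGJK}, which we call $\ALGv$.
It differs from $\ALGc$ only in when it repacks. It keeps two counters $V$ and
$C$, both initially $0$. At time $t$, it adds the size of the arriving or
departing item to $C$. If then $C>\epsilon V$, it repacks $I_t$ with $\Aoff$
and sets $V:=\Vol(I_t)$ and $C:=0$.

Here we do compare two optima. The idea of starting $\Aon$ on an optimal
solution is taken from~\cite[Claim~8]{BDGJK}. We shorten the argument by
passing through the set of stored items, which contains both the old and the
current instance.

\begin{theorem}\label{thm:volume}
In the setting of Theorem~\ref{thm:main}, suppose also that
Assumption~\ref{ass}(b) holds and that $\epsilon\le1/2$. Let
$\alpha=\gamma+\epsilon\ge1$. Then $\ALGv$ is
$\alpha(1+2\beta\epsilon)$-competitive, hence
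$(\gamma+(2\gamma+2)\beta\epsilon)$-competitive. It has amortized migration
factor $1+1/\epsilon$ and obeys the time bound of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Each update changes the volume by the amount that it adds to $C$. Hence
$|\Vol(I_t)-V|\le C$, both before and after the test at time $t$.

\emph{Migration factor:} A repacking migrates volume at most
$\Vol(I_t)\le V+C<(1+1/\epsilon)C$ and resets $C$. The amounts added to $C$
until time $t$ sum to $\Vol(A_t)+\Vol(D_t)$.

\emph{Competitiveness:} Step $t$ ends with
$C\le\epsilon V\le\epsilon(\Vol(I_t)+C)$, so
$C\le2\epsilon\Vol(I_t)\le2\epsilon\OPT(I_t)$. Let $\tau\le t$ be the time of
the last repacking, or $0$ if there was none. The stored items form the set
$U=I_\tau\cup\dots\cup I_t$. The arrivals since $\tau$ have volume
$a=\Vol(U\setminus I_\tau)$ and the departures have volume
$r=\Vol(U\setminus I_t)$, so $a+r=C$. We have
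\[
  \OPT(I_\tau)\le\OPT(U)\le\OPT(I_t)+\beta r+\con ,
\]
first by Assumption~\ref{ass}(b), and then by applying~\eqref{eq:on} to an
optimal solution of $I_t$ and $J=U\setminus I_t$. With~\eqref{eq:on},
\eqref{eq:off} and $\alpha\ge1$, this gives
\begin{align*}
  \costs(S_t)&\le\alpha\OPT(I_\tau)+\coff+\beta a+\con\\
  &\le\alpha\,[\OPT(I_t)+\beta C]+\coff+(\alpha+1)\con .
\end{align*}
The ratio follows from $C\le2\epsilon\OPT(I_t)$. The running time is bounded as
before.
\end{proof}

The comparison of optima is a feature of the volume rule itself. The following
example satisfies every hypothesis of Theorem~\ref{thm:main}, and the volume
rule fails on it.

\begin{remark}
Let all items have size $1$ and let $z$ be a special item. A solution puts each
item on the left or on the right, without restriction. An item costs $1$ if it
is on the right and the solution contains $z$. Otherwise it costs $2$. With the
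sum of these costs as objective, the problem is space related and satisfies
Assumption~\ref{ass}(a), but not~(b).

Let $\Aon$ put every item on the left, which is flexible with ratio $2$. Let
$\Aoff$ put all items on the right if $z$ is present and on the left otherwise,
which is optimal. By Theorem~\ref{thm:main}, $\ALGc$ is
$(1+3\epsilon)$-competitive.

For $\ALGv$, insert ordinary items until it repacks with $n\ge1/\epsilon$ items
present, and then insert $z$. This triggers no repacking, so the cost is
$2(n+1)$, while the optimum is $n+1$. Since $n$ can be arbitrarily large, the
competitive ratio of $\ALGv$ is at least $2$ for every $\epsilon>0$.
\end{remark}

\begin{thebibliography}{10}

\bibitem{BDGJK}
S.~Berndt, V.~Dreismann, K.~Grage, K.~Jansen, and I.~Knof.
Robust online algorithms for dynamic problems.
arXiv:1905.07986, 2019.

\bibitem{WAOA}
S.~Berndt, V.~Dreismann, K.~Grage, K.~Jansen, and I.~Knof.
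Robust online algorithms for certain dynamic packing problems.
In \emph{Proc.\ WAOA 2019}, LNCS 11926, pages 43--59.

\bibitem{BGJJK}
S.~Berndt, K.~Grage, K.~Jansen, L.~Johannsen, and M.~Kosche.
Robust online algorithms for dynamic choosing problems.
arXiv:2104.09803, 2021.

\bibitem{FFG}
B.~Feldkord, M.~Feldotto, A.~Gupta, G.~Guruganesh, A.~Kumar, S.~Riechers, and
D.~Wajc.
Fully-dynamic bin packing with little repacking.
In \emph{Proc.\ ICALP 2018}, pages 51:1--51:24.

\bibitem{Grage}
K.~Grage.
\emph{On Algorithms for Multidimensional Packing Problems and on the Complexity
of Higher Dimensional Knapsack}.
Dissertation, Kiel University, 2024.

\bibitem{GKLX}
X.~Guo, J.~Kulkarni, S.~Li, and J.~Xian.
The power of recourse: Better algorithms for facility location in online and
dynamic models.
arXiv:2002.10658, 2020.

\bibitem{GGKW}
A.~Gupta, G.~Guruganesh, A.~Kumar, and D.~Wajc.
Fully-dynamic bin packing with limited repacking.
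arXiv:1711.02078, 2017.

\bibitem{LT}
H.-H.~Liu and J.~Toole-Charignon.
The power of amortized recourse for online graph problems.
arXiv:2206.01077, 2022.

\bibitem{SSS}
P.~Sanders, N.~Sivadasan, and M.~Skutella.
Online scheduling with bounded migration.
\emph{Math.\ Oper.\ Res.}, 34(2):481--498, 2009.

\bibitem{Tarjan}
R.~E.~Tarjan.
Amortized computational complexity.
\emph{SIAM J.\ Algebraic Discrete Methods}, 6(2):306--318, 1985.

\end{thebibliography}
\end{document}
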